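# Random Popularity and Branch-and-Bound: The Smoothed Complexity of Proportional Approval Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional Approval Voting (PAV) is NP-hard, but on single-peaked profiles its standard integer program is solved by one linear program (Peters 2018). We show that for large committees, a little randomness can take the place of this structure. Start from an arbitrary election with $n$ voters, $m$ candidates and $k$ seats. Give each candidate a random popularity shock of relative size $\sigma$, and let each missing approval appear with probability about $\delta$. If $n\ge k/\delta$ and $\delta k$ exceeds a constant times $\log k$, then with probability $1-e^{-t}$ best-bound branch-and-bound solves the perturbed election exactly using $\exp(O(tm/(\sigma\delta k)))$ linear programs, whichever fractional candidates it branches on. For fixed noise, a fixed success probability and boundedly many candidates per seat, this number is a constant. The result extends to Thiele rules with regularly decaying weights. Under the randomised Gap-ETH, and for fixed $\sigma$ and $\delta\le 1/30$, no algorithm improves the exponent for PAV by more than a constant factor, and neither kind of small noise suffices alone.

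## 1 Introduction

Proportional Approval Voting (Thiele 1895) selects a committee of $k$ candidates from approval ballots. It has strong proportionality guarantees (Aziz et al. 2017), but its winners are NP-hard to find (Aziz et al. 2015). Under the Exponential Time Hypothesis, the running time must be exponential in the number $m$ of candidates (Sornat, Vassilevska Williams, and Xu 2022).

Peters (2018) gave an integer program for PAV that is totally unimodular on single-peaked profiles. A general-purpose solver therefore handles these profiles without being told about their structure. The approach has been carried to circles (Peters and Lackner 2017) and to voter intervals and their generalisations (Avramidis et al. 2026; Manurangsi and Sornat 2026). It also gives a $2^d\,\mathrm{poly}(n,m)$ algorithm when deleting $d$ given candidates makes the profile single-peaked (Sornat et al. 2022). All these results need the ballots to follow a rigid pattern. Peters closes by asking how his formulations behave in practice, where such patterns can rarely be expected.

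Smoothed analysis (Spielman and Teng 2004) makes this question mathematical: an adversary picks the input, which is then slightly perturbed. It was proposed for social choice by Baumeister, Hogrebe, and Rothe (2020) and by Xia (2020). For committee rules the evidence so far is discouraging. Xia and Zheng (2022) show that the Chamberlin–Courant and Monroe rules stay hard in a class of models that perturb the *voters* independently.

In this paper, we also perturb the *candidates*. As in the theory of probabilistic voting (Persson and Tabellini 2000), each candidate has a random popularity that affects all voters at once. It changes approval probabilities by a factor of about $1+\sigma$. In addition, every approval has probability at least $\delta$. Everything else is up to the adversary. Provided that $n\ge k/\delta$ and that $\delta k$ is at least a large constant times $\log k$, we prove that best-bound branch-and-bound on Peters's program finds and certifies a PAV winner after

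$$\exp\Big(O\Big(\frac{m}{\sigma\delta k}\Big)\Big)$$

linear programs, with probability 0.99 (Theorem 8). For fixed noise, the exponent is thus the number of candidates *per seat*. If that number is bounded, the search tree does not grow with the election.

The bound is best possible. Under the randomised Gap-ETH, for fixed $\sigma$ and $\delta\le1/30$, no algorithm of any kind achieves an exponent that is smaller by more than an absolute constant factor (Theorem 10). Without the popularity shocks, or with small shocks but no chance approvals, exponential time is needed even with three candidates per seat (Theorem 11).

The closest earlier results are due to Dey, Dubey, and Molinaro (2021), Borst et al. (2021), and Borst, Dadush, and Mikulincer (2023). They show that branch-and-bound is polynomial on random integer programs with a *constant* number of constraints. We borrow their idea of counting nodes through reduced costs. However, their bounds have the number of constraints in the exponent, and our program has a constraint for every voter. Our main step (Propositions 3 and 4) removes this dependence. It shows that few candidates are close to the threshold of election, however many voters there are. The proof is a leave-out argument of the kind used in high-dimensional statistics (e.g., El Karoui et al. 2013).

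## 2 Preliminaries

**Thiele Rules.** Let $N=[n]$ be the set of voters and $C$ a set of $m\ge k$ candidates. Voter $i$ approves $A_i\subseteq C$, and $N_c=\{i:c\in A_i\}$ is the set of supporters of $c$. For a vector $y$ and a set $S$ we write $y(S)=\sum_{c\in S}y_c$.

Given weights $\alpha_1\ge\alpha_2\ge\dots>0$, let $h$ be the concave piecewise linear function with $h(0)=0$ and slope $\alpha_j$ on $[j-1,j]$. Its one-sided derivatives are $h'_+\le h'_-$. The rule $\boldsymbol\alpha$-PAV selects a committee $W$ of size $k$ maximising $\sum_i h(|W\cap A_i|)$. We denote the maximum by $\mathrm{OPT}$.

For an integer $K\ge1$, call $\boldsymbol\alpha$ *$K$-regular* if $j^K\alpha_j$ is non-decreasing. PAV has $\alpha_j=1/j$ and is 1-regular. The Sainte-Laguë weights $1/(2j-1)$ are 2-regular, and the weights $j^{-b}$ with $b>0$ are $\lceil b\rceil$-regular.

**The Integer Program.** Peters's formulation has binary variables $y_c$ and $x_{i,\ell}$:

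$$\max\ \sum_{i\in N}\sum_{\ell\in[k]}\alpha_\ell x_{i,\ell}\quad\text{subject to}\quad y(C)=k,\qquad \sum_{\ell\in[k]}x_{i,\ell}\le y(A_i)\ \ (i\in N).$$

After optimising over $x$, its LP relaxation maximises

$$F(y)=\sum_{i\in N}h(y(A_i))\qquad\text{over}\qquad P=\{y\in[0,1]^C:y(C)=k\}.$$

The relaxation need not be exact. Take PAV with $k=2$, two voters for each of $\{a,b\}$, $\{a,c\}$, $\{b,c\}$, and three voters for $\{d\}$. Every committee scores 7, while $y=(\frac12,\frac12,\frac12,\frac12)$ scores 7.5.

**Branch-and-Bound.** A *node* fixes some of the $y_c$ to 0 or 1, and holds an optimal solution of the relaxation under these fixings. The root fixes nothing. The *best-bound* algorithm repeatedly selects a leaf of largest LP value. If its solution $y$ is integral, the algorithm returns it. Otherwise it *branches*: it picks a candidate with $0<y_c<1$ and creates children with $y_c=0$ and $y_c=1$. All remaining choices may be adversarial. Let $T$ be the number of nodes, which is the number of LPs solved.

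At all times, the leaves partition the committees into non-empty classes. Hence the output is optimal, $T\le2\binom mk$, and the solution $y$ at every branched node satisfies $F(y)\ge\mathrm{OPT}$.

**Smooth Elections.** Let $\sigma,\delta\in[0,1]$. An adversary chooses continuously differentiable functions

$$q_{ic}:[0,1]\to[\delta,1]\quad\text{with}\quad q_{ic}'\ge\sigma q_{ic}\qquad(i\in N,\ c\in C).$$

Each candidate independently draws a *popularity* $p_c$, uniformly from $[0,1]$. Given these, each $i$ approves each $c$ independently with probability $q_{ic}(p_c)$. We call the resulting random election *$(\sigma,\delta)$-smooth*. The sets $N_c$ are mutually independent. Algorithms see only the ballots.

For example, take any profile and $\delta\le 1/e$. Keep each approval of $c$ with probability $e^{\sigma(p_c-1)}$, and add each missing one with probability $\delta e^{\sigma p_c}$. Another example is the logit model $q_{ic}(p)=1/(1+e^{-U_{ic}-bp})$ with $b>0$ and arbitrary bounded utilities $U_{ic}$, which may come from a spatial model of any dimension.

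Popularity shocks prevent weighted approval scores from concentrating. The proof uses the derivative formula of Margulis and Russo (Russo 1981).

**Proposition 1.** *Let $\sigma>0$. Fix a candidate $c$, weights $\pi\in(0,M]^N$, and $0<x\le x'$. Then*
$$\Pr[x\le\pi(N_c)\le x']\le\frac{x'-x+M}{\sigma x}.$$

*Proof.* Let $Z_i$ indicate $i\in N_c$, and put $Z=\pi(N_c)$ and $Z_{-i}=Z-\pi_iZ_i$. Let $\varphi(z)=\min(\max(z,x-M),x')$ and $f(p)=\mathbb E_p\varphi(Z)$, where the subscript denotes conditioning on $p_c=p$. Since $f$ is multilinear in the numbers $q_{ic}(p)$,

$$f'(p)=\sum_iq'_{ic}(p)\,\mathbb E_p[\varphi(Z_{-i}+\pi_i)-\varphi(Z_{-i})]\ \ge\ \sigma\,\mathbb E_p\sum_iZ_i\big(\varphi(Z)-\varphi(Z-\pi_i)\big).$$

The last sum is non-negative, and it equals $Z$ when $x\le Z\le x'$. So $f'(p)\ge\sigma x\Pr_p[x\le Z\le x']$. Integrate over $p$ and use $f(1)-f(0)\le x'-x+M$. ∎

## 3 Prices and Contested Candidates

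In this section and the next, $\boldsymbol\alpha$ is $K$-regular, the election is $(\sigma,\delta)$-smooth with $\sigma,\delta>0$, and

$$n\ge k/\delta^K,\qquad \delta k\ge\kappa\ln(2k),\tag{1}$$

where $\kappa$ is a large constant depending only on $K$. Put

$$\tau=\lfloor\delta k/32\rfloor,\qquad\theta=K/\tau,\qquad a=\theta m/\sigma.$$

For large $\kappa$ we have $\tau\ge\delta k/64$, $\tau\ge(K+2)\ln k$ and $\theta\le\frac14$. Also $1\le a\le64Km/(\sigma\delta k)$.

The slope of $h$ has jumps, and it can change quickly near 0. For the analysis we replace it by a function $g$ without these defects. Let $g(u)=\alpha_\tau$ for $u\le\tau$. For integers $j\ge\tau$ and $u\in[j,j+1]$, let $g(u)=\alpha_j(j/u)^{b_j}$, where $b_j$ is chosen so that $g(j+1)=\alpha_{j+1}$. Regularity gives $0\le b_j\le K$. So $g$ is positive, continuous and non-increasing, and

$$|\ln g(u)-\ln g(v)|\le\theta|u-v|,\qquad g(u/2)\le2^Kg(u),\tag{2}$$

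$$g(u+1)\le h'_\pm(u)\le g(u)\quad\text{for }u>\tau.\tag{3}$$

Let $\psi(u)=\int_0^ug$. Let $y^*$ maximise $\sum_i\psi(y(A_i))$ over $P$, with ties broken by a fixed rule. We use the following notation.

- Voter $i$ has *utility* $u_i=y^*(A_i)$ and *price* $\pi_i=g(u_i)$.
- Candidate $c$ has *score* $\beta_c=\pi(N_c)$.
- The *threshold* $\lambda$ is the $k$-th largest score, and $r_c=\beta_c-\lambda$ is the *margin* of $c$.

By first-order optimality, $y^*$ maximises $\sum_c\beta_cy_c$ over $P$. Therefore

$$r_c>0\ \Rightarrow\ y^*_c=1,\qquad r_c<0\ \Rightarrow\ y_c^*=0.\tag{4}$$

We measure margins in units of $\gamma=\theta\lambda$. Call $c$ *$s$-contested* if $|r_c|\le s\gamma$, and let $X(s)$ be the number of such candidates. Our aim is to show that $X(s)=O(as)$.

We first check that the threshold is not too small and that poorly represented voters are negligible. Put $\lambda_0=\delta n\alpha_k/2$ and $\Lambda=\sum_ie^{(2\tau-u_i)/7}$. At most $\Lambda$ voters have $u_i\le2\tau$. Let $G$ be the event that $\lambda\ge\lambda_0$ and $k\alpha_1\Lambda\le\theta\lambda_0$. On $G$ we have $k\alpha_1\Lambda\le\gamma$.

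**Proposition 2.** *The event $G$ has probability at least $1-e^{-2\tau}$.*

*Proof.* Fix a voter $i$, and let $y$ be defined like $y^*$ but without this voter. Adding the optimality inequalities for $y$ and $y^*$ gives $\psi(u_i)\ge\psi(y(A_i))$, so $u_i\ge y(A_i)$.

Condition on all popularities and all other ballots. This fixes $y$, while $i$ approves the candidates independently, each with probability at least $\delta$. Since $1-e^{-x/7}\ge x/8$ on $[0,1]$,

$$\mathbb E\,e^{-y(A_i)/7}\le\prod_c(1-\delta y_c/8)\le e^{-\delta k/8}\le e^{-4\tau}.$$

Hence $\mathbb E\Lambda\le ne^{-3\tau}$. We have $\theta\lambda_0\ge16n\alpha_k/k$ and $\alpha_1\le k^K\alpha_k$. By Markov's inequality, the second condition of $G$ fails with probability at most $k^{K+2}e^{-3\tau}/16\le e^{-2\tau}/16$.

All prices are at least $g(k)=\alpha_k$. So $\lambda\ge\lambda_0$ holds if $k$ fixed candidates each have at least $\delta n/2$ supporters. By Chernoff's bound, this fails with probability at most $ke^{-\delta n/8}\le ke^{-4\tau}\le e^{-3\tau}$. ∎

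We cannot apply Proposition 1 to $\beta_c$ directly, because the prices depend on $N_c$. We therefore delete the candidates in question and show that little changes.

Let $S\subseteq C$ have size $s$, and let $j\in\{0,\dots,s\}$ satisfy $1\le k-j\le m-s$. The *reduced election* $(S,j)$ has candidates $C\setminus S$ and $k-j$ seats. Define $y^\circ,u^\circ,\pi^\circ,\lambda^\circ$ for it as above, using the same function $g$. These quantities depend only on the sets $N_c$ with $c\notin S$. Put $\beta_c^\circ=\pi^\circ(N_c)$ for *all* $c\in C$, and let

$$I^\circ=\big[(1-6s\theta)^2\lambda^\circ,\ (1+6s\theta)^2\lambda^\circ\big].$$

**Proposition 3.** *Suppose $\lambda>0$ and $s\theta\le1/24$. List the candidates by non-increasing score. Let $S$ consist of $s$ candidates that are $s$-contested, none of them in position $k$, and let $j$ of them come before position $k$. Then in the reduced election $(S,j)$ we have $\lambda^\circ\ge\lambda/2$, and $\beta^\circ_c\in I^\circ$ for all $c\in S$.*

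*Proof.* Let $\rho\ge0$ be given by $\rho^2=\sum_i(\sqrt{\pi_i}-\sqrt{\pi_i^\circ})^2$. The triangle inequality gives $|\sqrt{\beta_c}-\sqrt{\beta_c^\circ}|\le\rho$ for every $c$. By the choice of $j$, the numbers $\lambda$ and $\lambda^\circ$ are the $(k-j)$-th largest entries of $\beta$ and $\beta^\circ$ on $C\setminus S$. Hence also $|\sqrt\lambda-\sqrt{\lambda^\circ}|\le\rho$. Members of $S$ have $\beta_c\le2\lambda$, so

$$|\lambda-\lambda^\circ|\le\rho(3\sqrt\lambda+\rho),\qquad|\beta_c-\beta_c^\circ|\le\rho(3\sqrt\lambda+\rho)\quad(c\in S).\tag{5}$$

For $c\notin S$, applying (4) in both elections gives

$$\big((\beta_c-\lambda)-(\beta_c^\circ-\lambda^\circ)\big)(y_c^\circ-y_c^*)\le0.$$

Moreover, $\sum_{c\notin S}(y^\circ_c-y^*_c)=y^*(S)-j$ has absolute value at most $s$. Together with (5), this yields

$$\sum_i(\pi_i-\pi_i^\circ)(u_i^\circ-u_i)=\sum_{c\notin S}(\beta_c-\beta_c^\circ)(y_c^\circ-y_c^*)-\sum_{c\in S}(\beta_c-\beta_c^\circ)y_c^*\ \le\ 2s\rho(3\sqrt\lambda+\rho).$$

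Since $g$ is non-increasing, (2) shows that the $i$-th term on the left is at least $(\pi_i-\pi_i^\circ)(\ln\pi_i-\ln\pi_i^\circ)/\theta$. By Cauchy–Schwarz, $(x-x')(\ln x-\ln x')\ge4(\sqrt x-\sqrt{x'})^2$ for $x,x'>0$. So the left side is at least $4\rho^2/\theta$. As $2s\theta\le1$, we obtain

$$\rho\le2s\theta\sqrt\lambda.$$

In particular $\sqrt{\lambda^\circ}\ge\frac{11}{12}\sqrt\lambda$. For $c\in S$ we have $|\sqrt{\beta_c}-\sqrt\lambda|\le s\theta\sqrt\lambda$, and therefore

$$|\sqrt{\beta_c^\circ}-\sqrt{\lambda^\circ}|\le5s\theta\sqrt\lambda\le6s\theta\sqrt{\lambda^\circ}.\qquad∎$$

**Proposition 4.** *There is a constant $\kappa_1\ge 24$, depending only on $K$, such that for all integers $s\ge1$,*
$$\Pr[G\text{ and }X(s)>\kappa_1as]\le e^{-2s}.$$

*Proof.* If $s\theta>1/24$, then $24as>m$ and there is nothing to prove. So assume $s\theta\le 1/24$. Call a pair $(S,j)$ with $|S|=s$ a *witness* if $\lambda^\circ\ge\lambda_0/2$ and $\beta_c^\circ\in I^\circ$ for all $c\in S$.

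Fix $(S,j)$ and condition on the sets $N_c$ with $c\notin S$. This fixes $\pi^\circ$ and $I^\circ$. Suppose that $\lambda^\circ\ge\lambda_0/2$. The interval $I^\circ$ has length $24s\theta\lambda^\circ$ and lies above $\lambda^\circ/2$. All prices are at most $\alpha_\tau$, and by regularity and (1),

$$\frac{\alpha_\tau}{\lambda_0}\le\frac{2(k/\tau)^K}{\delta n}\le\frac{2\cdot64^K}{\delta k}\le\frac{64^K\theta}{16}.$$

By Proposition 1, each event $\beta_c^\circ\in I^\circ$ with $c\in S$ has probability at most

$$\frac{48s\theta+4\alpha_\tau/\lambda_0}{\sigma}\le\frac{\kappa'as}{m},\qquad\text{where }\kappa'=48+64^K.$$

These $s$ events are conditionally independent. So the expected number of witnesses is at most

$$(s+1)\binom ms\Big(\frac{\kappa'as}m\Big)^s\le(2e\kappa'a)^s.$$

Now suppose that $G$ holds and $X(s)>\kappa_1as$. Then Proposition 3 supplies at least $\binom{X(s)-1}s\ge(\kappa_1a/2)^s$ witnesses. Take $\kappa_1=4e^3\kappa'$ and apply Markov's inequality. ∎

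## 4 The Search Tree

Fix an integer $t$ with $1\le t\le\tau$, and put $z=\kappa_1at$. Call the election *typical* if $G$ holds and

$$X(s)\le sz\quad\text{for all integers }s\ge1.\tag{6}$$

Since $X(s)\le X(st)$, Propositions 2 and 4 show that the election fails to be typical with probability at most $e^{-2\tau}+\sum_{s\ge1}e^{-2st}\le e^{-t}$.

The rest of the argument is deterministic. We begin by rounding $y^*$, using the pairwise rounding of Ageev and Sviridenko (2004) and Srinivasan (2001).

**Proposition 5.** *In a typical election, $\mathrm{OPT}\ge F(y^*)-(2^{K+1}z+1)\gamma$.*

*Proof.* Let $D$ be the set of fractional coordinates of $y^*$. By (4), these candidates have score $\lambda$, so $|D|\le X(1)\le z$.

Starting from $y^*$, repeatedly take two fractional coordinates and shift mass from one to the other until one of them is integral. Choose the direction at random, so that the expected change is zero. This ends in a random committee $W$. The functions $y_cy_d$ (for $c\ne d$) and $\prod_{c\in A_i}(1-y_c/2)$ are concave along every such shift, so their expectations do not increase. With $Z_i=|W\cap A_i|$ and $f_i=|D\cap A_i|$, we get

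$$\mathbb EZ_i=u_i,\qquad|Z_i-u_i|\le f_i,\qquad\operatorname{Var}Z_i\le f_i/4,\qquad\mathbb E\,2^{-Z_i}\le e^{-u_i/2}.$$

The last bound gives $\Pr[Z_i\le u_i/2]\le(2/e)^{u_i/2}\le e^{-u_i/7}$.

Let $L_i=h(u_i)+h'_+(u_i)(Z_i-u_i)-h(Z_i)$. Then $F(y^*)-\mathrm{OPT}\le\sum_i\mathbb EL_i$, and always $L_i\le k\alpha_1$. The expected number of voters with $u_i\le2\tau$ or $Z_i\le u_i/2$ is at most $\Lambda$. These voters contribute at most $k\alpha_1\Lambda\le\gamma$.

For any other voter, $\min(u_i,Z_i)>u_i/2>\tau$. By (2) and (3), the one-sided slopes of $h$ between $u_i$ and $Z_i$ then differ by at most $2^K\pi_i\theta(|Z_i-u_i|+1)$. Thus

$$L_i\le2^K\theta\pi_i\big((Z_i-u_i)^2+|Z_i-u_i|\big).$$

The right side has expectation at most $2^{K+1}\theta\pi_if_i$. Finally, $\sum_i\pi_if_i=\sum_{c\in D}\beta_c\le\lambda z$. ∎

Put $w=2^{K+5}z$. The next proposition confines the search to a neighbourhood of $y^*$.

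**Proposition 6.** *In a typical election, every $y\in P$ with $F(y)\ge\mathrm{OPT}$ satisfies*
$$\sum_c|r_c|\,|y_c-y_c^*|\le w\gamma\qquad\text{and}\qquad\|y-y^*\|_1\le2w.$$

*Proof.* Write $d=y-y^*$ and $R=\sum_c|r_c||d_c|$. Let $\hat\beta_c=\sum_{i\in N_c}h'_+(u_i)$. Voters with $u_i>\tau$ have $|h'_+(u_i)-\pi_i|\le\theta\pi_i$, and there are at most $\Lambda$ others. Hence

$$|\hat\beta_c-\beta_c|\le\theta\beta_c+\alpha_1\Lambda\le\theta|r_c|+2\gamma.$$

We have $d(C)=0$, and $r_cd_c=-|r_c||d_c|$ by (4). By concavity of $h$,

$$F(y)-F(y^*)\le\sum_c(\hat\beta_c-\lambda)d_c\le-\sum_c\Big(\tfrac34|r_c|-2\gamma\Big)|d_c|\le-\frac R2+2\gamma X(8).\tag{7}$$

Combining this with (6) and Proposition 5 gives $R\le(34+2^{K+2})z\gamma\le w\gamma$. Then $\|d\|_1\le X(1)+R/\gamma\le2w$. ∎

**Proposition 7.** *In a typical election, at most $3w^2$ different candidates are ever branched on.*

*Proof.* Let $\eta=\theta(2w+1)$. If $\eta>1$, then $m\le a/\theta\le a(2w+1)\le3w^2$. So assume $\eta\le1$.

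Let $y$ be the solution at a branched node, and put $v_i=y(A_i)$. By Proposition 6, $|v_i-u_i|\le2w<\tau$. A voter with $u_i>2\tau$ therefore has $v_i>\tau$, and by (2) and (3),

$$e^{-\eta}\pi_i\le h'_\pm(v_i)\le e^\eta\pi_i.$$

The remaining voters contribute at most $\alpha_1\Lambda\le\gamma$ to any sum of slopes or prices.

Let $c\neq d$ both be fractional in $y$. Shifting a little mass from $d$ to $c$ respects the fixings of the node, so it cannot increase $F$. Using $h'_+\le h'_-$ for the common supporters, we get

$$\sum_{i\in N_c}h'_+(v_i)\le\sum_{i\in N_d}h'_-(v_i).$$

Hence $e^{-\eta}(\beta_c-\gamma)\le e^\eta\beta_d+\gamma$, and so $\beta_c\le(1+7\eta)\beta_d+4\gamma$. If $r_d\le w\gamma$, then $\beta_d\le2\lambda$, and it follows that

$$r_c-r_d\le46w\gamma.\tag{8}$$

Summed over the fractional candidates, both $y_c$ and $1-y_c$ give positive integers. By (4) and Proposition 6, some fractional candidate thus has margin at most $w\gamma$, and some fractional candidate has margin at least $-w\gamma$. Use the first as $d$ in (8). Use the second as $c$ in (8), against any fractional $d$ with negative margin. This shows that every fractional candidate is $47w$-contested.

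The set of $47w$-contested candidates does not depend on the node. By (6), its size is at most $48wz\le w^2$. ∎

We can now prove our main result.

**Theorem 8.** *For every $K$ there is a constant $\kappa$ with the following property. Let $\boldsymbol\alpha$ be $K$-regular, and consider a $(\sigma,\delta)$-smooth election with $\sigma,\delta>0$, $n\ge k/\delta^K$ and $\delta k\ge\kappa\ln(2k)$. Then for every $t\ge1$, with probability at least $1-e^{-t}$, every run of best-bound branch-and-bound finds an optimal $\boldsymbol\alpha$-PAV committee after solving at most*
$$\exp\Big(\kappa\,t\,\frac{m}{\sigma\delta k}\Big)$$
*linear programs.*

*Proof.* By adjusting $\kappa$, we may assume that $t$ is an integer. If $t>\tau$, then $at\ge m$, and the claim follows from $T\le2^{m+1}$. So let $t\le\tau$, and suppose that the election is typical.

Call $B\subseteq C$ *cheap* if $\sum_{c\in B}|r_c|\le w\gamma$. By (6),

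$$\sum_ce^{-|r_c|/\gamma}\le\sum_{s\ge1}X(s)e^{1-s}\le3z.$$

So the number of cheap sets is at most

$$\sum_{B\subseteq C}e^{w-\sum_{c\in B}|r_c|/\gamma}=e^w\prod_c\big(1+e^{-|r_c|/\gamma}\big)\le e^{w+3z}\le e^{2w}.\tag{9}$$

Let $\bar y_c=1$ if $r_c>0$, and $\bar y_c=0$ otherwise. A *tip* is a branched node with no branched child. Label each tip by the set of candidates that it fixes to a value different from $\bar y_c$. By (4) and Proposition 6, every label is cheap. Two distinct tips fix the branching variable of their last common ancestor in opposite ways, so their labels differ. Hence there are at most $e^{2w}$ tips.

Every branched node lies on a path from the root to a tip. By Proposition 7, such a path has at most $3w^2$ nodes. Therefore

$$T\le1+6w^2e^{2w}\le e^{3w}.$$

Since $w=2^{K+5}\kappa_1at$ and $a\le 64Km/(\sigma\delta k)$, the theorem follows. ∎

**Corollary 9.** *Fix a $K$-regular $\boldsymbol\alpha$ and $\sigma,\delta>0$. Consider $(\sigma,\delta)$-smooth elections with $n\ge k/\delta^K$.*

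1. *For all $m$, $k$ and $0<\varepsilon<1$, we have $T\le(e/\varepsilon)^{O(m/k)}$ with probability at least $1-\varepsilon$.*
2. *If $m=O(k)$, then $T=O(1)$ with probability at least 0.99, and $T\le\mathrm{poly}(m)$ with probability at least $1-1/m$.*
3. *For every $k$, we have $T\le2^{O(\sqrt{m\log m})}$ with probability at least 0.99.*

*Proof.* For the first claim, apply Theorem 8 with $t=\ln(e/\varepsilon)$. If its condition on $\delta k$ fails, then $k$ is bounded and $T\le2^{m+1}$ suffices. The second claim is a special case. For the third, take the smaller of $2^{O(m/k)}$ and $2m^k$. ∎

## 5 Lower Bounds

One might hope that an algorithm designed for smooth elections would beat a generic solver. We show that it can gain at most a constant factor in the exponent.

The randomised Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) concerns 3-CNF formulas with linearly many clauses. It says that randomised algorithms need exponential time to tell satisfiable formulas from those in which every assignment violates a small constant fraction of the clauses. We bound the number of occurrences of each variable (Papadimitriou and Yannakakis 1991) and apply the textbook reduction to Independent Set. This gives the following consequence.

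> **(IS)** There are constants $\Delta,\varepsilon,\zeta>0$ such that no randomised $O(2^{\zeta\ell})$-time algorithm does the following. Given a graph with $3\ell$ vertices and maximum degree at most $\Delta$ that has an independent set of size $\ell$, it finds one of size more than $(1-\varepsilon)\ell$ with probability at least $1/4$.

We say that an algorithm *solves* a class of smooth elections if, for each choice of the functions $q_{ic}$ in the class, it returns an optimal PAV committee with probability at least $1/2$.

**Theorem 10.** *Assume the randomised Gap-ETH. There is an absolute constant $\kappa_0>0$ such that, for all fixed rational $\sigma\in(0,1]$ and $\delta\in(0,\frac1{30}]$, no algorithm solves $(\sigma,\delta)$-smooth elections in time $2^{\kappa_0m/(\sigma\delta k)}\,\mathrm{poly}(n,m)$. This holds even for elections that satisfy (1) with $K=1$.*

*Proof.* Take a graph as in (IS), with $\ell$ large. Split its edges into $J=2\Delta$ matchings. Each matching partitions the vertices into *blocks*, namely its edges and the unmatched single vertices.

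*Construction.* Let $k=2\ell$ and $M=\lceil B\sigma\delta k\rceil$, where $B=576000J/\varepsilon$. There are $k-\ell$ *dummy* candidates, and $M$ *clones* of each vertex. The purpose of the clones is that every vertex has a candidate of nearly maximal popularity.

Each voter independently draws a type: she picks one of the $J$ matchings uniformly, and *likes* each of its blocks independently with probability $\delta$. We set $q_{ic}(p)=b_{ic}e^{\sigma(p-1)}$, where

$$b_{ic}=\begin{cases}30\delta&\text{if $c$ is a dummy,}\\ 1&\text{if $c$ is a clone of a vertex in a block that $i$ likes,}\\ 3\delta&\text{otherwise.}\end{cases}$$

For every outcome of the types, this election is $(\sigma,\delta)$-smooth. It can be sampled in polynomial time, up to negligible error.

Condition on the popularities. The ballots are then independent copies of a random set $A$. Let $\mu(W)$ be the expected PAV score that one voter gives to $W$. Then

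$$\mu(W)=\int_0^1\frac{1-Q_W(x)}x\,dx,\qquad\text{where }Q_W(x)=\mathbb E(1-x)^{|W\cap A|}.$$

A dummy $d$ is approved with some probability $q_d\in[11\delta,30\delta]$. Put

$$\varphi_j=\delta(1-x)^j+(1-\delta)(1-3\delta x)^j,\qquad Q_0=\varphi_1^{\,\ell}\prod_d(1-xq_d),\qquad\mu_0=\int_0^1\frac{1-Q_0}x\,dx.$$

Here $\varphi_1=1-\bar qx$ for some $\bar q\le4\delta$. By Cauchy–Schwarz, $\varphi_{j+1}/\varphi_j$ is non-decreasing in $j$. Also $\varphi_2-\varphi_1^2=\delta(1-\delta)(1-3\delta)^2x^2\ge\delta x^2/2$. Hence

$$\varphi_j\ge\varphi_1^{\,j}(1+\delta x^2/2)^{j-1}\qquad(j\ge1).\tag{10}$$

*Committees with many conflicts score badly.* A block from which $W$ contains $j\ge1$ clones causes $j-1$ *conflicts*. Let $\chi(W)$ be the number of conflicts, summed over all blocks of all matchings. Every committee contains at least $\ell$ clones. Deleting at most $\chi(W)$ of them leaves clones of distinct, pairwise non-adjacent vertices. So $W$ yields an independent set of size at least $\ell-\chi(W)$.

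Raising the popularity of every clone to 1 can only decrease $Q_W$. After this change, and given the voter's matching, a block with $j$ clones in $W$ contributes the factor $\varphi_j$. Each dummy missing from $W$ is replaced by an extra clone, and $\varphi_1\ge1-xq_d$. Applying (10) and averaging over the matchings gives

$$Q_W\ge Q_0\Big(1+\frac{\delta x^2\chi(W)}{2J}\Big).$$

For $x\le1/(60\delta k)$ we have $Q_0\ge1-30\delta kx\ge\frac12$. Integrating over this range shows that

$$\chi(W)\ge\varepsilon\ell\quad\Longrightarrow\quad\mu(W)\le\mu_0-\Gamma,\qquad\text{where }\Gamma=\frac{\varepsilon\ell}{28800\,J\delta k^2}.\tag{11}$$

*Some committee scores well.* Take an independent set of size $\ell$. Let $W^*$ consist of all dummies and the most popular clone of each vertex $v$ in this set. Write $1-\xi_v$ for the popularity of that clone. These clones lie in different blocks under every matching, so

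$$Q_{W^*}=\prod_d(1-xq_d)\prod_v(1-x\bar qe^{-\sigma\xi_v})\le Q_0+4\delta\sigma x\,e^{-5\delta kx}\sum_v\xi_v.$$

Thus $\mu(W^*)\ge\mu_0-(\sigma/k)\sum_v\xi_v$. Since $\mathbb E\xi_v=1/(M+1)$, with probability at least 0.9 we have $\sum_v\xi_v\le10\ell/M$. By the choice of $M$, we then have $\mu(W^*)\ge\mu_0-\Gamma/2$.

*Conclusion.* Take $n$ to be a sufficiently large polynomial in $\ell$, so that (1) also holds. By Hoeffding's inequality and a union bound over the committees, with probability at least 0.9 the average score of every $W$ is within $\Gamma/5$ of $\mu(W)$. By (11), with probability at least 0.8 every optimal committee has $\chi(W)<\varepsilon\ell$.

An algorithm that solves these elections therefore yields an independent set of size more than $(1-\varepsilon)\ell$ with probability at least 0.3. Finally, $m\le k+3\ell M$, so $m/(\sigma\delta k)\le4B\ell$ for large $\ell$. Taking $\kappa_0=\zeta/(8B)$ contradicts (IS). ∎

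Our model has two sources of randomness, and both are needed.

**Theorem 11.** *Assume the randomised Gap-ETH. In each of the following cases, no algorithm solves $(\sigma,\delta)$-smooth elections with $m\le3k$ in time $2^{o(m)}\,\mathrm{poly}(n)$:*

1. *$\sigma=0$, and $\delta\in(0,\frac1{30}]$ is a fixed rational;*
2. *$\delta=0$, and $\sigma>0$ is a sufficiently small fixed rational.*

*Proof.* In the first case, use the previous construction with $M=1$. Popularities now have no effect, so $\mu(W^*)=\mu_0$. We have $m=4\ell=2k$, and the argument is otherwise unchanged.

In the second case, let the vertices be the candidates and put $k=\ell$. Introduce a voter for each edge, approving its two ends. Add voters who approve a single vertex until each vertex has $\Delta$ supporters. A committee that spans $e(W)$ edges has score $\Delta\ell-e(W)/2$.

Now keep each approval of $c$ with probability $e^{\sigma(p_c-1)}\ge1-\sigma$. No score increases. By Markov's inequality, with probability at least 0.9 a fixed independent set of size $\ell$ loses at most $10\sigma\Delta\ell$ points. In that event, every optimal committee spans at most $20\sigma\Delta\ell$ edges. For $\sigma<\varepsilon/(20\Delta)$, deleting one end of each such edge contradicts (IS). ∎

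## 6 Some Extensions

**Ties.** Under the assumptions of Theorem 8, the same bound holds, with the same probability, for the number of winning committees. Indeed, a winning committee is determined by the set of candidates on which it differs from $\bar y$. This set is cheap by Proposition 6, so (9) applies.

**The Integrality Gap.** The analysis also shows that the first LP is nearly exact. In a typical election, (7) and Proposition 5 give $\max_PF-\mathrm{OPT}\le w\gamma$. For PAV we have $g(u)=1/\max(u,\tau)$, and so

$$k\lambda\le\sum_c\beta_cy^*_c=\sum_i\pi_iu_i\le n.$$

Thus, under (1), for fixed $\sigma,\delta$ and $m=O(k)$, the additive integrality gap is $O(n/k^2)$ with probability at least 0.99.

## 7 Conclusions

The integer program that solves single-peaked elections in one step also solves smooth elections in few steps, as long as there are enough voters and few candidates per seat. The solver needs to know nothing about the noise. Under the randomised Gap-ETH, its dependence on the number of candidates per seat cannot be improved beyond a constant in the exponent.

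Our constants are large, so the bounds describe growth rates and do not predict actual running times. The proof uses regular weights and approval ballots, and so it does not cover Chamberlin–Courant or OWA-based rules on rankings. Finding a comparable result for these rules, where a change in one candidate's popularity also moves the ranks of the others, remains open.
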